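# A Short Convergence Proof for the Compact Cooperative Recurrent Neural Network on Feasible Constrained L₁ Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xia's compact cooperative recurrent neural network (CRNN) is designed for least absolute deviation problems with linear constraints and a box or ellipsoid constraint. This note gives a short proof of its global convergence, assuming that the problem is feasible and that the activation function of the box or ellipsoid is the Euclidean projection. Neither assumption can be dropped. Whenever the network has an equilibrium, as the original proof requires, convergence follows from one substitution into the projection inequality and one choice of a subsequence. An equilibrium can fail to exist when the linear constraints meet the ellipsoid only on its boundary. A separate argument shows that the output still converges to an optimal solution, so no constraint qualification is needed.**

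***Index Terms*—Constrained LAD estimation, ellipsoid constraint, global convergence, recurrent neural networks.**

## I. Introduction

The subject of this note is the least absolute deviation (LAD) problem

$$
\min\ f(x)=\|Dx-d\|_1\qquad\text{s.t.}\quad Bx=b,\quad Ax\le p,\quad x\in\Omega, \tag{1}
$$

where $D\in R^{m\times n}$, $B\in R^{l\times n}$ and $A\in R^{r\times n}$. The set $\Omega$ is either a box, possibly with infinite bounds, or an ellipsoid $\{x\mid x^TQx\le\alpha\}$ with $Q$ symmetric and positive semidefinite. No rank condition is imposed, and the minimizer need not be unique.

Xia [1] introduced a compact CRNN for (1). The main result of that paper, [1, Theorem 1], is that the network output converges to an optimal solution from every initial state. Its proof uses three block inequalities, adds them in a Lyapunov computation, and takes the passage to the limit from other work. The network belongs to a family of projection networks for linear variational inequalities [2], [3], which follow the descent direction found by He [4]. Other networks for constrained LAD problems are given in [5].

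We prove Xia's theorem for every feasible problem (1), with the activation $g_\Omega$ taken to be the Euclidean projection onto $\Omega$. The proof in [1] also uses this property of $g_\Omega$. The radial formula printed in [1, (5)] is the projection when $Q$ is a multiple of the identity, but not in general, and with that formula the theorem is false (Example 1).

The short proof consists of Proposition 1, Lemma 1 and Theorem 1. It covers every instance with an equilibrium, hence every instance to which the argument of [1] applies. However, [1] claims convergence with no constraint qualification, and some feasible instances have no equilibrium (Example 2). Theorem 2 settles these as well.

## II. Convergence of the Compact Cooperative Recurrent Neural Network

This section writes the network as a single equation, relates our argument to earlier ones, and proves convergence.

We write $\|\cdot\|$ for the Euclidean norm. For a nonempty closed convex set $Z$, let $g_Z$ be the Euclidean projection onto $Z$. Let $N_Z(v)$ be the normal cone, which is empty for $v\notin Z$. We use two textbook facts [6]:

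$$
v=g_Z(s)\iff s-v\in N_Z(v), \tag{2}
$$

$$
\Delta^T(s-s'-\Delta)\ge0\qquad\text{for }\ \Delta=g_Z(s)-g_Z(s'). \tag{3}
$$

By (3), $g_Z$ is 1-Lipschitz.

### A. Network Model

Collect the data and the dual states as

$$
C=\begin{pmatrix}D\\B\\A\end{pmatrix},\quad c=\begin{pmatrix}d\\b\\p\end{pmatrix},\quad \eta=\begin{pmatrix}y\\z_I\\z_{II}\end{pmatrix},\quad Y=[-1,1]^m\times R^l\times R^r_+ .
$$

Set $E=g_\Omega(x-C^T\eta)-x$ and $F=g_Y(\eta+Cx-c)-\eta$. In the notation of [1], the blocks of $F$ are $F_2$, $Bx-b$ and $F_3$. The network [1, (9)] is therefore

$$
\dot x=\lambda(E-C^TF),\qquad \dot\eta=\lambda(CE+F),\qquad w=g_\Omega(x),
$$

where $\lambda>0$ and $w$ is the output. We rescale time so that $\lambda=1$. With

$$
u=\begin{pmatrix}x\\ \eta\end{pmatrix},\quad M=\begin{pmatrix}0&C^T\\-C&0\end{pmatrix},\quad q=\begin{pmatrix}0\\c\end{pmatrix},\quad K=\Omega\times Y,
$$

the state equation becomes

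$$
\dot u=(I-M)\,e(u),\qquad e(u)=g_K(u-Mu-q)-u. \tag{4}
$$

The right side is globally Lipschitz, so each initial state determines a unique $C^1$ trajectory on $[0,\infty)$. Since $M^T=-M$, we have $\|(I-M)a\|\ge\|a\|$ for all $a$. Thus the equilibria are exactly the zeros of $e$.

Let $\Pi=\{x\mid Bx=b,\ Ax\le p\}$. We call a feasible problem (1) *regular* if $\Omega$ is polyhedral or some feasible point satisfies $x^TQx<\alpha$.

*Proposition 1:* Let (1) be feasible. Then it has an optimal solution, and the $x$-block of every equilibrium is optimal. If (1) is regular, an equilibrium exists.

*Proof:* For a box, (1) is a feasible linear program bounded below, so it has a minimizer. For an ellipsoid, the set $\{(Q^{1/2}x,\tau)\mid x\in\Pi,\ f(x)\le\tau\}$ is a linear image of a polyhedron and hence closed. Its points $(v,\tau)$ with $\|v\|^2\le\alpha$ form a nonempty closed set on which $v$ is bounded and $\tau\ge0$. So $\tau$ attains its minimum there.

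Let $\sigma(s)=\sup_{\eta\in Y}\eta^Ts$. This function is polyhedral, and $\sigma(Cx-c)$ equals $f(x)$ on $\Pi$ and $+\infty$ elsewhere. By (2), $e(u)=0$ means that

$$
-C^T\eta\in N_\Omega(x),\qquad Cx-c\in N_Y(\eta).
$$

The second condition says that $\eta\in\partial\sigma(Cx-c)$. So $x$ is the first block of an equilibrium if and only if

$$
0\in C^T\partial\sigma(Cx-c)+N_\Omega(x).
$$

The set on the right is always contained in the subdifferential at $x$ of $\sigma(C\,\cdot-c)$ plus the indicator of $\Omega$. The two sets are equal if $\Pi$ meets the interior of $\Omega$, or if $\Omega$ is polyhedral and meets $\Pi$. These are the sum and chain rules for polyhedral functions [7, Theorems 23.8 and 23.9]. The remaining assertions follow. ∎

### B. Comparison

The shortest earlier route that we know is to recognize (4) as a network of the type studied in [2], [3], and to use He's inequality [4]. That inequality is Lemma 1 below with one trajectory held at an equilibrium, and we claim no priority for it. It is usually obtained by writing the equilibrium as a solution of a variational inequality and adding a second inequality, as in [1, (14) and (15)]. Convergence of the network is then commonly deduced from an invariance principle.

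Here the estimate is a single substitution in (3), valid for any two trajectories. The limit is found by the classical subsequence argument for Fejér monotone sequences [6, Ch. 5]. No block estimates, invariance principle or Barbalat lemma are needed. Relative to [2]–[4], Theorem 1 is thus a more economical proof based on the same mechanism.

To our knowledge, Theorem 2 is new when there is no equilibrium. Douglas–Rachford splitting without dual solutions is analyzed in [8]. Primal convergence of Uzawa and augmented Lagrangian methods without multipliers is proved in [9] for strongly convex objectives. Our proof uses the two-trajectory form of Lemma 1, Hoffman's error bound [10], and two known ideas. Step 1 follows the standard treatment of the speed of a contraction semigroup [11]. Step 4 adapts the interior-ball argument behind Raik's finite-length lemma [6, Proposition 5.10]; see also [11].

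### C. Global Convergence

*Lemma 1:* Any two trajectories $u,v$ of (4) satisfy

$$
\frac{d}{dt}\,\frac12\|u-v\|^2\le-\|e(u)-e(v)\|^2. \tag{5}
$$

*Proof:* Put $a=u-v$ and $\rho=e(u)-e(v)$. The arguments of $g_K$ in (4) differ by $a-Ma$, and its values differ by $a+\rho$. Hence (3) and $M^T=-M$ give

$$
0\ge(a+\rho)^T(Ma+\rho)=a^T(I-M)\rho+\|\rho\|^2=a^T\dot a+\|\rho\|^2. \qquad ∎
$$

*Theorem 1:* Let (1) be feasible and let $g_\Omega$ be the Euclidean projection. Suppose that (4) has an equilibrium, as it does whenever (1) is regular. Then every trajectory converges to an equilibrium, and $x(t)$ and $w(t)$ converge to the same optimal solution of (1).

*Proof:* Take $v$ in (5) to be an equilibrium. Then $u(t)$ is bounded and $\int_0^\infty\|e(u(t))\|^2dt<\infty$. We can therefore choose $t_k\to\infty$ such that $e(u(t_k))\to0$ and $u(t_k)$ has a limit $\bar u$. By continuity, $\bar u$ is an equilibrium.

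Now take $v=\bar u$ in (5). The distance $\|u(t)-\bar u\|$ is nonincreasing and tends to zero along $t_k$, so $u(t)\to\bar u$. Its first block $\bar x$ is optimal by Proposition 1, and $w(t)\to g_\Omega(\bar x)=\bar x$. ∎

### D. Global Convergence Without Multipliers

For a finite system of linear equations and inequalities, let $\nu(x)\ge0$ be the largest violation at $x$. We use the following classical facts.

*Lemma 2 (Hoffman [10]; Farkas, see [7, Sec. 22]):* If the system has a nonempty solution set $Z$, there is a constant $\kappa$ such that $\operatorname{dist}(x,Z)\le\kappa\nu(x)$ for all $x$. If it has no solution, then $\inf\nu>0$.

*Theorem 2:* Let (1) be feasible and let $g_\Omega$ be the Euclidean projection. From every initial state, $x(t)$ and $w(t)$ converge to the same optimal solution of (1).

*Proof:* By Theorem 1, we may assume that (1) is not regular. Then $\Omega$ is an ellipsoid, and $\alpha>0$ because $\alpha=0$ makes $\Omega$ a subspace. Moreover, $x^TQx\ge\alpha$ on $\Pi$.

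Fix a feasible point $x^0$. It minimizes $x^TQx$ over $\Pi$, so $(Qx^0)^T(x-x^0)\ge0$ on $\Pi$. Hence

$$
\|Q^{1/2}(x-x^0)\|^2\le x^TQx-\alpha\qquad(x\in\Pi). \tag{6}
$$

The feasible set is therefore the polyhedron $\Phi=\{x\in\Pi\mid Qx=Qx^0\}$. The optimal set $S$ is then a nonempty polyhedron too.

*Step 1: $\dot u\to0$ and $e(u)\to0$.* By (5), $\|u(t+\tau)-u(t)\|$ is nonincreasing in $t$. Dividing by $\tau$ and letting $\tau\downarrow0$ shows that the speed of every trajectory is nonincreasing.

Replace $c$ by $\theta c$, where $0<\theta<1$. The new problem is regular, since $\theta x^0$ is feasible for it and interior to $\Omega$. It thus has an equilibrium $v_0$. Since $g_K$ is 1-Lipschitz, the original residual satisfies $\|e(v_0)\|\le(1-\theta)\|c\|$. The trajectory $v$ of the original network starting at $v_0$ therefore has speed at most $(1-\theta)\|I-M\|\,\|c\|$ at all times.

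By (5), $\dot u-\dot v=(I-M)(e(u)-e(v))$ is square integrable. So $\lim\|\dot u\|$ obeys the same bound. Letting $\theta\to1$ gives $\dot u\to0$, and hence $e(u)\to0$.

*Step 2: $x(t)$ is close to a feasible point $\hat x(t)$.* Write $u+e(u)=(\xi,\pi)\in\Omega\times Y$, so that $\xi-x\to0$. By (2), the cone $N_K(u+e(u))$ contains

$$
-Mu-q-e(u)=-M(u+e(u))-q-\dot u .
$$

In blocks, this says

$$
-C^T\pi-\dot x\in N_\Omega(\xi),\qquad C\xi-c-\dot\eta\in N_Y(\pi). \tag{7}
$$

The cone $N_Y(\pi)$ is one of finitely many products of $\{0\}$, $R_+$ and $R_-$, and it lies in $R^m\times\{0\}\times R^r_-$. So $\xi$ violates the constraints of $\Pi$ by $o(1)$, and Lemma 2 gives points $\tilde x\in\Pi$ with $\tilde x-\xi\to0$. Since $\|Q^{1/2}\tilde x\|\le\sqrt\alpha+o(1)$, inequality (6) yields $Q\tilde x\to Qx^0$. Hence $Q\xi\to Qx^0$.

It follows that $\xi(t)$ violates by $o(1)$ the linear system

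$$
C\hat x-c\in N_Y(\pi(t)),\qquad Q\hat x=Qx^0 \tag{8}
$$

in the unknown $\hat x$. Only finitely many such systems occur. By Lemma 2, for all large $t$ there is a solution $\hat x(t)$ of (8), with $\hat x-x\to0$. By (8), $\hat x\in\Phi$ and $\pi^T(C\hat x-c)=\sigma(C\hat x-c)=f(\hat x)$.

*Step 3: $\hat x(t)$ is eventually optimal.* Let $s\in\Phi$. Then $Q(s-\hat x)=0$, so both points $\xi\pm(s-\hat x)$ lie in $\Omega$. By (7), $C^T\pi+\dot x$ is orthogonal to $s-\hat x$. Therefore

$$
\dot x^T(s-\hat x)=\pi^T(C\hat x-c)-\pi^T(Cs-c)\ge f(\hat x)-f(s). \tag{9}
$$

Let $f^*$ be the optimal value, and take $s$ to be the point of $S$ nearest to $\hat x$. Since $f$ is a maximum of finitely many affine functions, Lemma 2 applies to $S=\{x\in\Phi\mid f(x)\le f^*\}$. With (9), it gives

$$
f(\hat x)-f^*\le\|\dot x\|\operatorname{dist}(\hat x,S)\le\kappa\|\dot x\|\,\bigl(f(\hat x)-f^*\bigr).
$$

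As $\dot x\to0$, we have $\hat x\in S$ for all large $t$. For these $t$, (9) becomes

$$
\dot x^T(s-\hat x)\ge0\qquad(s\in S). \tag{10}
$$

*Step 4: $x(t)$ converges.* Let $V$ be the subspace parallel to the affine hull of $S$. Choose $s^0$ in the relative interior of $S$, and choose $\delta>0$ such that $s^0+a\in S$ whenever $a\in V$ and $\|a\|\le\delta$. Put $h(t)=g_V(x(t)-s^0)$, so that $\dot h=g_V(\dot x)$.

If $\dot h\ne0$, taking $s=s^0-\delta\dot h/\|\dot h\|$ in (10) gives $\dot h^T(s^0-\hat x)\ge\delta\|\dot h\|$. This bound is trivial if $\dot h=0$. For all $t$ so large that also $\|x-\hat x\|\le\delta/2$, we obtain

$$
\frac{d}{dt}\,\frac12\|h\|^2=\dot h^T(x-\hat x)-\dot h^T(s^0-\hat x)\le-\frac\delta2\|\dot h\|.
$$

Thus $\|\dot h\|$ is integrable and $h$ converges. The remaining component $x-s^0-h=g_{V^\perp}(x-\hat x)$ tends to zero. Hence $x(t)$ converges. Its limit lies in the closed set $S\subset\Omega$, and $w(t)=g_\Omega(x(t))$ has the same limit. ∎

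## III. Illustrative Examples

Feasibility is clearly necessary for convergence to an optimal solution. The first example shows that the assumption on $g_\Omega$ cannot be dropped either. The second shows that Theorem 2 goes beyond Theorem 1.

*Example 1:* Minimize $|x_1+x_2-3|$ subject only to $x_1^2+4x_2^2\le5$. In place of the projection, use the map of [1, (5)], which sends a point $x\notin\Omega$ to $\sqrt{\alpha/(x^TQx)}\,x$.

Start at $x=(1,1)$, $y=-1$. The map sends $x-D^Ty=(2,2)$ to $(1,1)$, so $E=0$. Also $y+Dx-d=-2$ is clipped to $-1$, so $F=0$. The output stays at $(1,1)$, where the objective equals $1$. Yet the feasible point $(2,1/2)$ has objective $1/2$.

*Example 2:* Minimize $|x_2-1|$ subject to $x_1=1$ and $x_1^2+x_2^2\le1$. Here the radial map is the projection, and $(1,0)$ is the only feasible point.

An equilibrium would have $x=(1,0)$ and $y=-1$. It would also satisfy $(-z_I,1)\in N_\Omega(x)=R_+\times\{0\}$, which is impossible. So the multipliers asserted in [1, Proposition 1] do not exist, and the Lyapunov function of [1] is undefined. Since $e(u(t))\to0$ and $e$ has no zero, every trajectory satisfies $\|u(t)\|\to\infty$. Nevertheless, Theorem 2 gives $w(t)\to(1,0)$.

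## IV. Conclusion

With Euclidean projections as activation functions, the output of the compact CRNN converges to an optimal solution of every feasible problem (1), from every initial state. When an equilibrium exists, the convergence argument is one inequality and one subsequence, and the whole state converges. When none exists, the same inequality and Hoffman's bound show that the output converges even though the dual state is unbounded.
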